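# Verifying Preferred Extensions with Collective Attacks: A Classification of Minor-Closed Classes of SCCs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In argumentation frameworks with collective attacks (SETAFs), a preferred extension can be verified in time $2^k\cdot\mathrm{poly}(|SF|)$ if every strongly connected component (SCC) has at most $k$ arguments. We determine how far this size restriction can be relaxed among all minor-closed conditions on the undirected primal graphs of the SCCs. If a minor-closed class contains all friendship graphs, verification is coNP-complete. Otherwise it takes time $O(|SF|^{d+5})$, where $d$ is an explicit invariant of the class. For $d\ge2$, time $O(|SF|^{d-\varepsilon})$ is impossible under the Strong Exponential Time Hypothesis (SETH). Under the same hypothesis, we characterize the computable minor-monotone parameters that can replace SCC size without losing fixed-parameter tractability.

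## 1 Introduction

The argumentation frameworks (AFs) of Dung (1995) describe a debate by attacks between single arguments. Nielsen and Parsons (2006) allow several arguments to attack jointly, which leads to SETAFs. Deciding whether a given set is a preferred extension of a SETAF is coNP-complete (Dvořák, Greßler and Woltran 2018). Dvořák, König, Ulbricht and Woltran (2022) developed the reduct and SCC-recursiveness for SETAFs. Their Theorem 7.2 concludes that verification takes time $O(2^k\cdot\mathrm{poly}(|SF|))$ if all SCCs have at most $k$ arguments.

In this paper we ask which large SCCs could be allowed as well. The journal version of their work (2024) adds sufficient conditions, such as bipartiteness and the absence of even cycles. Bounded treewidth makes reasoning tractable for AFs (Dunne 2007). For SETAFs, however, acceptance stays hard on primal graphs of bounded treewidth, while bounded incidence treewidth does help (Dvořák, König and Woltran 2022, 2025). These results concern individual classes. The closest exhaustive classification we know is due to Kosub (2008), for fixed points of Boolean networks on minor-closed classes. There the boundary is bounded treewidth if the local functions are given as tables, and bounded degree if they are given as formulas.

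We will see that for SETAFs the boundary lies strictly between these two. The only obstruction is the family of *friendship graphs*, in which many triangles share one vertex. A second family, which we call *bundles*, governs the degree of the polynomial.

Our main result, Theorem 6.1, classifies verification for every minor-closed class of undirected SCC graphs. Under SETH, it also gives the optimal exponent in every tractable case up to an additive 5. We proceed as follows.

- After the preliminaries in Section 2, we construct hard SETAFs on friendship graphs and bundles (Section 3).
- We reduce verification to a labeling problem on single SCCs and show how to remove parts that hang at a cut vertex (Section 4).
- We solve the remaining instances incrementally, storing only one more attack than the bundles of the class account for (Section 5).
- We derive the classification, its counterpart for credulous acceptance, and a trichotomy for minor-monotone parameters (Section 6). Table 1 lists examples.

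The proof of one graph-theoretic lemma is given in the appendix.

| Parameter $k$ of the undirected SCC graphs | Verification |
|---|---|
| number of vertices (previously known) | fixed-parameter tractable |
| vertex cover number; feedback edge number | fixed-parameter tractable |
| vertex cover number of the 2-core | polynomial for fixed $k$, coW[2]-hard |
| feedback vertex number | coNP-complete for $k=1$ |
| treewidth | coNP-complete for $k=2$ |
| treedepth; size of a largest block | coNP-complete for $k=3$ |

*Table 1: Parameters that can and cannot replace SCC size.*

## 2 Background

A SETAF $SF=(A,R)$ consists of a finite set $A$ of arguments and a set $R$ of attacks $(T,h)$, each with a non-empty *tail* $T\subseteq A$ and a *head* $h\in A$. We write $(a,h)$ for $(\{a\},h)$. Attacks are listed explicitly, so the input size is $|SF|=|A|+\sum_{(T,h)\in R}(|T|+1)$.

For $E\subseteq A$, let $E^+=\{h\mid (T,h)\in R,\ T\subseteq E\}$. The set $E$ is *admissible* if $E\cap E^+=\emptyset$ and the tail of every attack with head in $E$ meets $E^+$. It is *preferred* if it is a maximal admissible set, and *stable* if $E^+=A\setminus E$. Stable sets are admissible.

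The *primal graph* of $SF$ has an arc from $a$ to $h$ whenever $a\in T$ for some $(T,h)\in R$. The SCCs of $SF$ are those of its primal graph.

**Definition 2.1 (Shape).** The *shape* of $S\subseteq A$ is the simple undirected graph obtained from the primal graph induced on $S$ by ignoring loops and directions. For a graph class $\mathcal C$, the problem $\mathrm{Ver}(\mathcal C)$ is the following: given a SETAF whose SCCs all have shapes in $\mathcal C$, and a set $E$, decide whether $E$ is preferred.

This problem is in coNP for every $\mathcal C$. Attacks between different SCCs are unrestricted.

A *minor* of a graph is obtained by deleting vertices and edges and contracting edges. All our classes contain the one-vertex graph. We write $N(Z)$ for the vertices outside $Z$ that have a neighbor in $Z$, and $N[Z]=Z\cup N(Z)$. We use four known results.

- **(T1)** The *reduct* $SF^E$ has the arguments $A'=A\setminus(E\cup E^+)$. It has an attack $(T\setminus E,h)$ for each $(T,h)\in R$ with $h\in A'$, $T\cap E^+=\emptyset$ and $T\not\subseteq E$. An admissible set $E$ is preferred iff $SF^E$ has no non-empty admissible set (Dvořák, König, Ulbricht and Woltran 2022, Proposition 4.7).
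- **(T2)** For a vertex set $U$ of a graph and $t\ge1$, either there are $t$ vertex-disjoint paths that each join two distinct vertices of $U$, or some set of at most $2t-2$ vertices meets all such paths (Gallai 1961).
- **(T3)** Graphs excluding a fixed planar graph as a minor have bounded treewidth (Robertson and Seymour 1986).
- **(T4)** Constraint satisfaction over a fixed finite domain takes linear time if the graph joining the variables that share a constraint has bounded treewidth (Freuder 1990; Bodlaender 1996).

SETH (Impagliazzo and Paturi 2001) implies that for no $\delta>0$ can satisfiability of CNFs with $n$ variables and $m$ clauses be decided in time $2^{(1-\delta)n}\mathrm{poly}(m)$.

## 3 Lower Bounds

We begin with the two families of graphs on which the classification rests.

**Definition 3.1 (Friendship Graphs, Bundles).** The *friendship graph* $F_n$ consists of $n$ triangles that share one vertex and are otherwise disjoint. The *bundle* $B_{d,n}$ has vertices $u,v_i,x_{ij},y_{ij}$ and edges
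$$ux_{ij},\qquad v_ix_{ij},\qquad x_{ij}y_{ij}\qquad(1\le i\le d,\ 1\le j\le n).$$
The *bundle number* of a minor-closed class $\mathcal C$ is
$$b(\mathcal C)=\sup\{d\ge0\mid B_{d,n}\in\mathcal C\text{ for all }n\}.$$

Since $F_t$ is a minor of $B_{t,2}$, we have $b(\mathcal C)<t$ whenever $F_t\notin\mathcal C$.

### 3.1 Friendship Graphs

Collective attacks on one argument can encode all clauses of a formula. We take this idea from the hardness proof for acceptance by Dvořák, König and Woltran (2022). For verification we must also ensure that nothing can be accepted without that argument.

**Proposition 3.2.** *From a 3-CNF $\varphi$ with $n\ge1$ variables one can construct in polynomial time a SETAF with a single SCC, of shape $F_{n+1}$, that has a non-empty admissible set iff $\varphi$ is satisfiable. Every such set contains a distinguished argument $u$.*

*Proof.* Assume that each variable occurs in $\varphi$. The arguments are $u,y,z$ and the $2n$ literals. The attacks are $(u,y)$, $(y,z)$,
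$$(\{u,\ell\},\bar\ell)\ \text{ for each literal }\ell,\qquad (\{z\}\cup\{\bar\ell\mid \ell\in c\},u)\ \text{ for each clause }c.$$
The primal graph is strongly connected and has the stated shape. If $\varphi$ is satisfiable, then $u$, $z$ and the true literals form a stable set.

Conversely, let $E\ne\emptyset$ be admissible. If $z\in E$, then $y\in E^+$ and so $u\in E$. Every attack on $u$ uses $z$, so $u\in E^+$ would give a conflict. Hence $u\notin E^+$, which implies $y\notin E$ and $z\notin E^+$. If a literal $\ell$ is in $E$, its defense requires $\bar\ell\in E^+$, and again $u\in E$.

Thus $u\in E$ in all cases, and $E$ contains no complementary literals. To defend $u$, each clause must have a literal $\ell$ with $\bar\ell\in E^+$, that is, with $\ell\in E$. So $\varphi$ is satisfiable. ∎

### 3.2 Bundles

In a bundle, the choices consist in selecting which attack defeats each $v_i$.

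**Proposition 3.3.** *Let $\mathcal F_1,\dots,\mathcal F_d$ be non-empty families of subsets of $\{1,\dots,m\}$, where $d,m\ge1$. One can construct a SETAF of size $O(m\sum_i|\mathcal F_i|)$, in time linear in this bound, such that:*

1. *It has a single SCC, whose shape is a minor of $B_{d,m+1}$.*
2. *It has a non-empty admissible set iff some choice of $J_i\in\mathcal F_i$ covers $\{1,\dots,m\}$. Every such set contains $u$.*

*Proof.* The arguments are the vertices of $B_{d,m}$. For all $i,j$ and all $J\in\mathcal F_i$ we include the attacks
$$(v_i,v_i),\quad (v_i,u),\quad (v_i,x_{ij}),\quad (x_{ij},y_{ij}),\quad(\{u,y_{ij}\},x_{ij}),$$
$$(\{u\}\cup\{x_{il}\mid l\notin J\},v_i),\qquad(\{x_{1j},\dots,x_{dj}\},u).$$
The primal graph is strongly connected. Its shape is $B_{d,m}$ with the additional edges $uv_i$, which is a minor of $B_{d,m+1}$. If $J_1,\dots,J_d$ is a cover, then
$$\{u\}\cup\{x_{ij}\mid j\notin J_i\}\cup\{y_{ij}\mid j\in J_i\}$$
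is stable.

Conversely, let $E\neq\emptyset$ be admissible. It contains no $v_i$. If $x_{ij}\in E$ then $v_i\in E^+$, and if $y_{ij}\in E$ then $x_{ij}\in E^+$. Both require $u\in E$, so $u\in E$ in all cases. Consequently $E$ attacks every $v_i$, say by the attack for $J_i\in\mathcal F_i$. If some $j$ were uncovered, then $x_{1j},\dots,x_{dj}\in E$, and $E$ would attack $u$. ∎

## 4 Networks and Pruning

We now turn to the algorithm. It uses a variant of SETAF labelings (Flouris and Bikakis 2019).

### 4.1 Networks

Within one SCC, some attacks have to be answered although they cannot be used to defeat anything. These are the *mitigated* attacks of Dvořák, König, Ulbricht and Woltran (2022). We also need the opposite kind, attacks that can be used but need no answer. We therefore keep two independent lists.

**Definition 4.1 (Network).** A *network* consists of a graph $G$ and, for each vertex $v$, two families of possibly empty subsets of $N(v)$: the *threats* $\mathrm{Thr}(v)$ and the *usable tails* $\mathrm{Use}(v)$. Given a labeling of the vertices by in, out and undec,

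- $v$ *may be in* if each of its threats contains a vertex labeled out;
- $v$ *may be out* if one of its usable tails is labeled in entirely.

A vertex is *legal* if it is undec, or is in and may be in, or is out and may be out. A *solution* is a labeling under which all vertices are legal. A vertex is *rigid* if $\mathrm{Use}(v)\subseteq\mathrm{Thr}(v)$, and *free* otherwise.

No labeling allows a rigid vertex both options. The *size* of a network is the total size of its graph and lists.

For a SETAF $SF$ and $S\subseteq A$, let $\mathcal N(SF,S)$ be the network on the shape of $S$ with
$$\mathrm{Thr}(v)=\{(T\cap S)\setminus\{v\}\mid (T,v)\in R\},\qquad \mathrm{Use}(v)=\{T\mid (T,v)\in R,\ T\subseteq S\setminus\{v\}\}.$$
All its vertices are rigid. The next lemma is the part of SCC-recursiveness that we need. For AFs, a similar localization appears in (Thimm 2022).

**Lemma 4.2.** *Let $S\subseteq A$.*

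1. *The vertices labeled in by a solution of $\mathcal N(SF,S)$ form an admissible set of $SF$.*
2. *Let $E$ be admissible, and suppose every directed walk from $E$ to $S$ in the primal graph lies within $S$. Then some solution of $\mathcal N(SF,S)$ labels exactly $E\cap S$ in.*

*Proof.* (1) Let $E$ be this set. Every vertex labeled out is in $E^+$. The tail of any attack on a member of $E$ contains such a vertex, so it meets $E^+$ and is not contained in $E$.

(2) Label $E\cap S$ in, $E^+\cap S$ out, and the rest undec. If $v$ is out, there is an attack $(T,v)$ with $T\subseteq E$. The assumption gives $T\subseteq S\setminus\{v\}$, so $v$ is legal. If $v$ is in and $(T,v)\in R$, then $T$ contains some $a\in E^+$, and $a\ne v$. As $a$ lies on a walk from $E$ to $v$, it belongs to $S$ and is labeled out. ∎

### 4.2 Pruning

Until the end of Section 5, fix integers $t\ge1$ and $d\ge0$. Constants hidden by $O(\cdot)$ may depend computably on both.

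**Example 4.3.** In Proposition 3.3, suppose $u$ is in and $v_i$ is out. Then $x_{ij}$ can be either in or out, depending on $y_{ij}$. If we delete $y_{ij}$ and record both options at $x_{ij}$, this vertex becomes free.

A free vertex thus stands for a vertex with something attached to it. The next definition keeps track of this.

**Definition 4.4 (Tame, Pruned).** For a network on $G$, let $G^+$ arise from $G$ by attaching a new leaf to each free vertex. The network is *tame* if neither $F_t$ nor $B_{d+1,t}$ is a minor of $G^+$.

A *rooted* network has a connected graph and a root $r$. A *query* asks whether some solution gives $r$ a prescribed label. For $x\ne r$, let $K_x$ be the set of vertices all of whose paths to $r$ contain $x$, including $x$ itself. We call $x$ *prunable* if $|K_x|\ge2$ and $|N(x)\setminus K_x|<2t$. The network is *pruned* if no vertex is prunable.

**Lemma 4.5.** *A query on a tame rooted network of size $\nu$ can be answered in time $O(\nu^3)$ plus $O(\nu)$ queries on pruned tame networks of size $O(\nu)$.*

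*Proof.* Choose a prunable $x$ with $|K_x|$ minimum, and put $Y=N(x)\setminus K_x$. The graph $G[K_x]$ is connected, and only $x$ has neighbors outside it. Root it at $x$. For $z\in K_x\setminus\{x\}$, the sets $N(z)$ and $K_z$ are the same there as in $G$, and $K_z\subsetneq K_x$. Hence $G[K_x]$ has no prunable vertex.

For each $U\subseteq Y$ we ask two queries on $G[K_x]$, changing only the lists of $x$.

- Give $x$ no usable tails and the threats $\{T\setminus Y\mid T\in\mathrm{Thr}(x),\ T\cap U=\emptyset\}$. Call $U$ *accepting* if some solution labels $x$ in.
- Let both lists of $x$ be $\{T\setminus Y\mid T\in\mathrm{Use}(x),\ T\cap Y\subseteq U\}$. Call $U$ *defeating* if some solution labels $x$ out.

In both networks $x$ is rigid, so both are tame. Supersets of accepting sets are accepting, and likewise for defeating sets.

Now delete $K_x\setminus\{x\}$ from the original network and set
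$$\mathrm{Thr}(x)=\{Y\setminus U\mid U\text{ not accepting}\},\qquad \mathrm{Use}(x)=\{U\mid U\text{ defeating}\}.$$
By closure under supersets, $x$ now may be in iff the out-labeled part of $Y$ is accepting. It may be out iff the in-labeled part of $Y$ is defeating. If $x$ is undec, all deleted vertices can be labeled undec. So the new solutions are exactly the restrictions of the old ones.

The new network is connected. It is also tame, because a deleted neighbor of $x$ can play the role of the leaf at $x$, making the new $G^+$ a subgraph of the old one. One round takes time $O(\nu^2)$, uses $O(1)$ queries, and increases the size by $O(1)$. After at most $\nu$ rounds the network is pruned, and one more query finishes. ∎

## 5 Incremental Computation

Throughout this section we consider a pruned tame network of size $\nu$, with graph $G$ and root $r$. Its treewidth is bounded, but a vertex can still have exponentially many labelings of its neighborhood. We first show that large neighborhoods consist almost entirely of twins.

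### 5.1 The Core

Let $q=2t^2(t+1)$. Two vertices other than $r$, both of degree less than $2t$, are *twins* if they have the same neighbors and are both rigid or both free. Let $L$ be the union of the twin classes with at least $q$ members, and let $W=V(G)\setminus L$. A neighbor of a vertex of $L$ has degree at least $q\ge2t$, so it lies in $W$.

Twins may occur in different tails, so we cannot simply merge them.

**Definition 5.1 (Core, Hubs).** The *core* $H$ is the graph on $W$ in which two distinct vertices are adjacent if they are adjacent in $G$ or have a common neighbor in $L$. A *switch* is a free vertex of $L$ with degree at least 2. Two distinct vertices are *partners* if they are adjacent to a common switch. A *hub* is a vertex that has a partner.

Partners are adjacent in $H$, and all neighbors of a switch are hubs. The following lemma is proved in Appendix A.

**Lemma 5.2.** *The core is connected, and:*

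1. *Its maximum degree and treewidth are bounded in terms of $t$.*
2. *If $Z$ is connected in $H$, at most $d$ vertices outside $Z$ have a partner in $Z$.*
3. *If $Z$ is connected in $H$, then $N_H(Z)$ contains at most $d^3+2d$ hubs.*

### 5.2 Plans

Once we know which tails defeat the hubs, there is a best way to label $L$. A vertex should be in if such a tail needs it, and otherwise out if possible.

**Definition 5.3 (Plan).** A *plan* consists of a labeling $\lambda$ of $W$ and a tail $T_v\in\mathrm{Use}(v)$ for each hub $v$ labeled out. For $x\in L$, the labeling $\lambda$ determines whether $x$ may be in and whether it may be out. We extend $\lambda$ to a labeling $\hat\lambda$ of $G$ as follows.

- If $x$ has neither option, it is undec. If it has exactly one, it takes that label.
- If $x$ has both options and degree 1, it is out if its neighbor is in, and in otherwise.
- If $x$ has both options and larger degree, it is a switch. It is in if $x\in T_v$ for some neighbor $v$ labeled out, and out otherwise.

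The plan is *valid* if, under $\hat\lambda$,

- **(P1)** every non-hub in $W$ is legal;
- **(P2)** for every hub $v$ labeled out, $T_v$ is labeled in entirely;
- **(P3)** every hub labeled in is legal.

**Lemma 5.4.** *A labeling of $W$ extends to a solution iff it is the labeling of a valid plan.*

*Proof.* The vertices of $L$ are always legal under $\hat\lambda$, so a valid plan yields a solution.

Conversely, let $\mu$ be a solution and $\lambda$ its restriction to $W$. For each hub $v$ labeled out, choose a usable tail $T_v$ that is entirely in under $\mu$. Suppose $x\in L$ has $\mu(x)\neq\text{undec}$. Then $\hat\lambda(x)=\mu(x)$ unless $x$ has both options, so we only need to examine that case.

Let $v\in W$ be in, and let $x$ be such a neighbor with $\mu(x)=\text{out}$. If $x$ has degree 1, it stays out. If it is a switch, it lies in no chosen tail and also stays out. So $v$ remains legal.

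Let $v\in W$ be out, and take a usable tail $T$ that is entirely in under $\mu$, with $T=T_v$ if $v$ is a hub. Consider $x\in T\cap L$ with both options. If $x$ has degree 1, it stays in. If it is a switch, then $v$ is a hub and $x\in T_v$, so it also stays in. Hence the plan is valid. ∎

**Observation 5.5.** *The condition at a vertex $v\in W$ depends only on the labels of $N_H[v]$ and on the following tails: none for (P1), $T_v$ for (P2), and the tails of the out-labeled partners of $v$ for (P3).*

Indeed, every neighbor $x\in L$ of $v$ has $N_G(x)\subseteq N_H[v]$, and non-hubs are not adjacent to switches. For (P2), a vertex of $T_v\cap L$ is labeled in exactly if it may be in.

### 5.3 Finding a Valid Plan

A label has three possible values, whereas a tail has up to $\nu$. The exponent is therefore determined by how many tails we store at once. We keep the processed part of the core connected, so that Lemma 5.2(2) bounds this number.

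**Proposition 5.6.** *A query on a pruned tame network can be answered in time $O(\nu^{d+3})$.*

*Proof.* By Lemma 5.4 it suffices to search for a valid plan. We only consider labelings that give $r\in W$ the prescribed label.

*Non-hubs.* Any set of conditions (P1), with some labels fixed, is a constraint satisfaction problem with three values and scopes $N_H[v]$. Replace each bag of a tree decomposition of $H$ by its closed neighborhood. The result is a tree decomposition in which each scope lies in a bag, and its width is bounded by Lemma 5.2(1). By (T4), such a problem can be set up and solved in time $O(\nu^2)$. This settles the case without hubs.

*Stages.* Let $Q\ne\emptyset$ be the set of hubs. Put $Z_0=\emptyset$ and choose any hub $h_1$. Given $h_1,\dots,h_i$, let $Z_i$ consist of these hubs and all components of $H-Q$ adjacent to one of them. Then $N_H(Z_i)\subseteq Q$. As long as this set is non-empty, choose $h_{i+1}$ from it. Every $Z_i$ with $i\ge1$ is connected, and the process ends with $Z_m=W$. Define
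$$C_i=Z_i\setminus(Z_{i-1}\cup\{h_i\}),\qquad D_i=\{h_i\}\cup N_H(Z_i),\qquad Y_i=N_H[D_i].$$
The sets $C_i$ partition the non-hubs, and $|Y_i|=O(1)$ by Lemma 5.2(1) and (3).

For a hub $h$, let $\tau(h)$ be the least $i$ with $h\in N_H[Z_i]$. Then $h_j\in D_i$ iff $\tau(h_j)\le i\le j$. We note two consequences.

(a) Every hub adjacent to $C_i$ lies in $D_i$, since no $h_j$ with $j<i$ is adjacent to $C_i$. Thus $N_H[C_i]\subseteq C_i\cup Y_i$. A vertex of $C_i\setminus Y_i$ has no adjacent hub and so lies in no $Y_j$.

(b) For each $w\in W$, the indices $i$ with $w\in Y_i$ form an interval, possibly empty. Indeed, they form the union of the intervals $[\tau(h_j),j]$ over the hubs $h_j\in N_H[w]$. If $w\in C_l$, all these intervals contain $l$ by (a). If $w=h_l$, the interval of each adjacent $h_j$ meets that of $h_l$ at $\min(j,l)$.

*Active hubs.* Given a labeling of $W$, call $h_j$ *active at stage $i$* if it is labeled out and one of the following holds:

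- $j=i$;
- $j>i$, and $h_j$ has a partner in $N_H[Z_i]$ that is labeled in.

In the second case, $h_j$ or that partner lies in $N_H(Z_i)$, so both lie in $Y_i$. Hence the labels of $Y_i$ determine which hubs are active at stage $i$. Since the sets $N_H[Z_i]$ grow with $i$, an out-labeled hub $h_j$ is active on an interval of stages ending at $j$.

At most $d+1$ hubs are active at any stage $i$. To see this, add to $Z_i$ the in-labeled vertices of $N_H(Z_i)$. The resulting set is connected. Each active hub other than $h_i$ lies outside it and has a partner inside it, so Lemma 5.2(2) applies.

*States.* We assign to stage $i$ the conditions (P1) for $C_i$, (P2) for $h_i$, and (P3) for the hubs $h$ with $\tau(h)=i$. By (a) and Observation 5.5, they only involve labels of $C_i\cup Y_i$.

They also only involve tails of hubs active at stage $i$. This is clear for (P2). For (P3), let $h$ be labeled in with $\tau(h)=i$, and let $h_j$ be an out-labeled partner. Then $h\in N_H[Z_j]$, so $j\ge i$ and $h_j$ is active.

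A *state* of stage $i$ is a labeling of $Y_i$ together with a usable tail for each active hub. It is *good* if some labeling of $C_i\setminus Y_i$ makes all conditions of stage $i$ true.

We claim that a valid plan exists iff there are good states for stages $1,\dots,m$ such that consecutive states agree on all labels and tails they share. A valid plan restricts to such a sequence. Conversely, by (b) the labels of such a sequence combine into one labeling of $\bigcup_iY_i$. By (a), we can extend it to the sets $C_i\setminus Y_i$ independently, using the labelings that witness goodness. Each out-labeled hub is active on a non-empty interval, so it receives exactly one tail. Every condition belongs to some stage, so the resulting plan is valid.

*Running time.* Each stage has $O(\nu^{d+1})$ states. Conditions (P2) and (P3) take time $O(\nu)$ per state. Conditions (P1) are tested once for each of the $O(1)$ labelings of $Y_i$.

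We compute, stage by stage, the good states that end an agreeing sequence. To match consecutive stages, we consider the $O(1)$ pairs of labelings of $Y_i$ and $Y_{i+1}$ and sort the corresponding states by their shared tails. One stage thus takes time $O(\nu^{d+2})$, and there are at most $\nu$ stages. ∎

Together with Lemma 4.5, this shows that a query on any tame rooted network takes time $O(\nu^{d+4})$.

## 6 The Classification

We can now combine the lower and upper bounds.

**Theorem 6.1.** *Let $\mathcal C$ be a minor-closed class of graphs.*

1. *If $\mathcal C$ contains all friendship graphs, then $\mathrm{Ver}(\mathcal C)$ is coNP-complete.*
2. *Otherwise $d=b(\mathcal C)$ is finite, and $\mathrm{Ver}(\mathcal C)$ can be solved in time $O(|SF|^{d+5})$. If $d\ge2$ and SETH holds, it cannot be solved in time $O(|SF|^{d-\varepsilon})$ for any $\varepsilon>0$.*

*Both lower bounds hold already for $E=\emptyset$ and SETAFs with a single SCC.*

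*Proof.* The empty set is preferred iff there is no non-empty admissible set. So (1) follows from Proposition 3.2.

For the algorithm in (2), choose $t$ with $F_t\notin\mathcal C$ and $B_{d+1,t}\notin\mathcal C$. Check that $E$ is admissible and compute $SF^E$. By (T1), it remains to decide whether $SF^E$ has a non-empty admissible set.

This holds iff, for some SCC $S$ of $SF^E$ and some $r\in S$, a solution of $\mathcal N(SF^E,S)$ labels $r$ in. One direction is Lemma 4.2(1). For the other, take a non-empty admissible set and let $S$ be the first SCC it meets in a topological order. Every walk from that set to $S$ lies within $S$, so Lemma 4.2(2) applies.

The primal graph of $SF^E$ is a subgraph of that of $SF$. Hence $S$ lies within an SCC of $SF$, and its shape is a connected graph in $\mathcal C$. All vertices are rigid, so the network is tame. We ask at most $|SF|$ queries, each taking time $O(|SF|^{d+4})$.

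For the lower bound we split the variables of a formula into groups, as in (Pătraşcu and Williams 2010). Take a CNF with $n$ variables and $m$ clauses, and form $d$ groups of at most $\lceil n/d\rceil$ variables. For each assignment to group $i$, put the set of clauses it satisfies into $\mathcal F_i$. The formula is satisfiable iff these families admit a cover. Proposition 3.3 gives an instance of $\mathrm{Ver}(\mathcal C)$ of size $O(m2^{n/d})$. For $0<\varepsilon<1$, an $O(|SF|^{d-\varepsilon})$ algorithm would decide satisfiability in time $2^{(1-\varepsilon/d)n}\mathrm{poly}(m)$, contradicting SETH. ∎

The same proof covers *credulous acceptance*, which asks whether a given argument is in some admissible set.

**Corollary 6.2.** *Theorem 6.1(1) and (2) also hold for credulous acceptance, with NP in place of coNP, if the shape of the whole set $A$ is required to lie in $\mathcal C$.*

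*Proof.* The problem is in NP, and for the lower bounds we ask about $u$. For the upper bound, let $S$ be the connected component of the shape that contains the given argument. By Lemma 4.2, one query on $\mathcal N(SF,S)$ suffices. ∎

Finally, we return to the question of what can replace SCC size. A graph parameter $p$ with values in $\mathbb N$ is *minor-monotone* if it does not increase when taking minors.

**Theorem 6.3.** *Let $p$ be computable and minor-monotone. Consider verification of preferred extensions, parameterized by a given bound $k$ on the value of $p$ on all SCC shapes.*

1. *If $p$ is bounded on the friendship graphs, the problem is coNP-complete for some fixed $k$.*
2. *Suppose $p$ is unbounded on the friendship graphs and $g(d)=\sup_n p(B_{d,n})$ is finite for every $d$. Then the problem is polynomial for each fixed $k$, but under SETH it is not fixed-parameter tractable. It is coW[2]-hard if $g$ has a computable upper bound.*
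3. *In all other cases the problem is fixed-parameter tractable.*

*Proof.* The classes $\mathcal C_k=\{G\mid p(G)\le k\}$ are minor-closed. Theorem 6.1 gives (1) and the polynomial bound in (2). In case (2) we have $b(\mathcal C_{g(d)})\ge d$, so under SETH no single exponent works for all $k$. Moreover, Proposition 3.3 with $\mathcal F_1=\dots=\mathcal F_d$ reduces Set Cover with parameter $d$ to the complement of verification. This problem is W[2]-hard (Downey and Fellows 1999).

In case (3), fix $d$ such that $p(B_{d+1,n})$ is unbounded. Given $k$, compute a $t$ with $p(F_t)>k$ and $p(B_{d+1,t})>k$. The algorithm of Theorem 6.1 then runs in time $f(k)\cdot|SF|^{d+5}$ for a computable $f$. ∎

**Example 6.4.** Friendship graphs have feedback vertex number 1, treewidth 2, treedepth 3 and blocks of size 3. These parameters fall under case (1). The vertex cover number and the feedback edge number are unbounded on both $F_n$ and $B_{1,n}$, so they fall under case (3).

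The *2-core* of a graph is what remains after repeatedly deleting vertices of degree at most 1. Its vertex cover number is minor-monotone. It equals $n+1$ for $F_n$ and is at most $d+1$ for $B_{d,n}$, so it falls under case (2).

These two values also show that $F_t$ is not a minor of any $B_{t-1,n}$. The class of all $F_t$-minor-free graphs therefore has bundle number $t-1$. For $t\ge3$, its optimal exponent lies between $t-1$ and $t+4$ under SETH.

## 7 Conclusion

We classified the verification of preferred extensions over all minor-closed classes of SCC shapes. Unless P = NP, the restriction to small SCCs can be relaxed exactly to those classes that exclude a friendship graph. Under SETH, the bundle number then determines the exponent up to an additive constant. We have not optimized this constant or the dependence on the excluded graphs.

Shapes ignore the direction of attacks, and minors ignore the parity of cycles. Our classification therefore does not subsume the known results on bipartite or even-cycle-free SCCs, and a classification sensitive to both features remains open. Bounded tails are a second open direction. Proposition 3.2 needs tails of size at most four, whereas the lower bound on the exponent uses tails of unbounded size.

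## A Proofs of Section 5

*Proof of Lemma 5.2.* The core is connected because $G$ is connected and no two vertices of $L$ are adjacent.

*Degree.* Fix $u\in W$. In $G-u$ there are no $t$ disjoint paths joining distinct neighbors of $u$, since together with $u$ they would give an $F_t$ minor. By (T2), there is a set $X$ of at most $2t-2$ vertices of $G-u$ such that each component of $G-u-X$ contains at most one neighbor of $u$.

For a neighbor $x\notin X$ of $u$, let $M_x$ be its component. Call a neighbor $x$ of $u$ *exceptional* if $x\in X$, or $r\in M_x$, or some vertex of $M_x\setminus\{x\}$ has a neighbor in $X$.

Each $v\in X$ is adjacent to $M_x\setminus\{x\}$ for at most $t$ neighbors $x$. Otherwise there would be $t+1$ internally disjoint paths from $u$ to $v$, each with at least two inner vertices. Contracting one of them turns the others into $t$ cycles that share exactly one vertex, giving an $F_t$ minor. Hence there are at most $(t+1)|X|+1<2t^2$ exceptional neighbors.

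Let $x$ be a neighbor that is not exceptional. Then $r\notin M_x$, and only $x$ has neighbors outside $M_x$. Thus $M_x\subseteq K_x$ and $N_G(x)\setminus K_x\subseteq X\cup\{u\}$. The latter set has fewer than $2t$ elements and $x$ is not prunable, so $K_x=\{x\}$. It follows that $N_G(x)\subseteq X\cup\{u\}$.

The non-exceptional neighbors therefore belong to at most $2^{2t-1}$ twin classes. A class outside $L$ has fewer than $q$ members. A class inside $L$ gives $u$ fewer than $2t\le q$ neighbors in $H$, and so does a single exceptional neighbor. Altogether,
$$\deg_H(u)\le q\,(2t^2+2^{2t-1}).$$

*Treewidth.* Let $H^*$ arise from $H$ by adding, for each pair of partners, $t$ new common neighbors, each with its own leaf. We claim that $H^*$ is a minor of $G^+$.

Each twin class in $L$ has at least $q\ge(t+1)\binom{2t}{2}$ members and fewer than $2t$ neighbors. So we can reserve $t+1$ different members for every pair of its neighbors. One of them is contracted to create the edge of $H$. If the class consists of switches, the other $t$, with their leaves in $G^+$, supply the added vertices. Deleting everything else proves the claim.

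In particular, $H$ excludes the planar graph $F_t$ as a minor, and (T3) completes the proof of (1).

*Item (2).* Suppose $d+1$ vertices outside $Z$ have partners in $Z$. Contract $Z$ to a single vertex in $H^*$. The result contains $B_{d+1,t}$, contradicting tameness.

*Item (3).* Consider the graph formed by the partner relation. By (2), applied to single vertices, its maximum degree is at most $d$. Hence at most $d^2+1$ vertices are within distance 2 of any vertex in this graph.

By (2), at most $d$ hubs of $N_H(Z)$ have a partner in $Z$. Suppose more than $d(d^2+1)$ hubs of $N_H(Z)$ have none. We can greedily select $d+1$ of these at pairwise distance at least 3 in the partner graph. Adding them to $Z$ gives a connected set $Z'$. Pick one partner for each selected hub. These $d+1$ partners are distinct and lie outside $Z'$, contradicting (2). So $N_H(Z)$ contains at most $d+d(d^2+1)=d^3+2d$ hubs. ∎
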